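# Adaptive Sticky Metropolis Can Freeze: A Counterexample and Sharp Tail Conditions for Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the range of validity of adaptive sticky Metropolis algorithms, whose proposals interpolate a univariate target at past points and have exponential tails. We construct a smooth, strictly unimodal target, with all moments finite, on which the chain almost surely accepts only finitely many moves. This happens for the four standard interpolation schemes, any number of tries, any starting value and any initial support set with two points in each tail. It holds under the relative-error, logistic and weighted multiple-try update tests. We then determine which tail conditions exclude this behaviour. Let $T=\pi^2/|\pi'|$, where $\pi$ is a positive $C^1$ target with strictly decreasing tails. If $T$ is bounded in the tails, the algorithms are ergodic from all such initial conditions. For three of the four schemes, no bound that tends to infinity, however slowly, is sufficient. For the fourth, log-linear interpolation, $T=O(\log|x|)$ is sufficient and $T=O(\log^{1+\varepsilon}|x|)$ is not. On the same counterexamples, and for suitable initial points, the rejection loop of adaptive rejection Metropolis sampling runs forever with probability close to one.

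**Keywords:** Adaptive Markov chain Monte Carlo, Adaptive rejection Metropolis, Multiple-try Metropolis, Ergodicity, Explosion.

## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) methods learn their proposal distribution while they run. For univariate targets, a natural way to learn is to interpolate the target at the points where it has already been evaluated. This idea underlies adaptive rejection Metropolis sampling (ARMS, Gilks et al. (1995)) and its extensions (Martino et al. (2012)). It also underlies the adaptive sticky Metropolis (ASM) of Martino et al. (2013), and the version of the ASM based on the multiple-try transition of Liu et al. (2000).

The theory of the sticky algorithms rests on Holden et al. (2009). If the proposals satisfy Doeblin's condition $q_t\ge a_t\pi$, the distance to the target is bounded through the product $\prod_t(1-a_t)$. Martino et al. (2013) extend this bound to multiple tries and state that their interpolation schemes meet the required conditions automatically. Their Theorem 3 also asserts that the proposals converge in $L_1$ to any continuous bounded target with bounded second derivative. The later version, Martino et al. (2018), keeps the exponential tails and the same approach to ergodicity.

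It is well known that adaptation can destroy convergence (e.g., see Atchadé and Rosenthal (2005), Roberts and Rosenthal (2007) and Łatuszyński et al. (2013)). In those examples the adaptation rule is designed for the purpose. Whether a standard algorithm can destabilize itself is a different question, which Vihola (2011) studies for the adaptive Metropolis algorithm. More recently, Chotard (2026) proves ergodicity assuming that the state and the proposal parameters are bounded in probability. Brown and Rosenthal (2024) give subgeometric lower bounds that hold for all adaptation strategies. For interpolating samplers, the closest negative result we know is in Martino et al. (2012). They show that the ARMS proposal can stop improving where it lies below the target. That defect slows the chain but does not stop it, and the sticky update was designed to remove it.

Our first contribution is to show that the sticky algorithms, as published, can stop moving altogether. We design only the target. It satisfies the hypotheses of Theorem 3 of Martino et al. (2013), and yet the normalizing constants of the proposals diverge and the chain freezes almost surely. Hence that theorem and the unconditional claim of ergodicity are false as stated.

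Our second contribution is to find how much of the claim can be recovered. The relevant quantity is $T=\pi^2/|\pi'|$, the area under the exponential tail that is tangent to the target at a given point. For smooth targets with decreasing tails, we give a growth condition on $T$ for each interpolation scheme which ensures ergodicity. We then show by examples that the condition is sharp: exactly for three schemes, and in the power of the logarithm for the fourth.

The proofs use two known ideas. The invariance and regeneration arguments are those of Holden et al. (2009), localized here to compact sets. The series $\sum_t1/c_t$ of reciprocal normalizing constants plays the role that the sum of mean holding times plays in the explosion of jump processes (e.g., see Norris (1997)).

The paper is organized as follows. Section 2 describes the algorithms and states the results. Section 3 constructs the counterexamples. Section 4 discusses safeguards, and Section 5 concludes. The proofs are in Appendix A, and Appendix B treats the ARMS.

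## 2 Adaptive sticky algorithms

### 2.1 Proposals and update tests

Let $\pi=\tilde\pi/c_\pi$ be the target and set $U=-\log\tilde\pi$. We work under the following assumption.

**(A)** The function $\tilde\pi$ is positive, integrable and $C^1$ on $\mathbb R$. There is $R>0$ such that $x\tilde\pi'(x)<0$ for $|x|\ge R$.

A support set $\mathcal S=\{s_1<\dots<s_m\}$ is *admissible* if $s_2\le-R$ and $s_{m-1}\ge R$. This property is preserved when points are added, and it makes all the proposals integrable.

Let $L_{j,j+1}$ be the line through the graph of $\log\tilde\pi$ at $s_j$ and $s_{j+1}$. The unnormalized proposal $\tilde q$ equals $e^{L_{1,2}}$ on $(-\infty,s_1]$ and $e^{L_{m-1,m}}$ on $(s_m,\infty)$. On $(s_j,s_{j+1}]$ it is given by one of the constructions in Eqs. (5)–(8) of Martino et al. (2013):

1. $\exp\max\{L_{j,j+1},\min\{L_{j-1,j},L_{j+1,j+2}\}\}$, where an undefined line is omitted (the ARMS construction);
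2. $\exp L_{j,j+1}$;
3. $\max\{\tilde\pi(s_j),\tilde\pi(s_{j+1})\}$;
4. the linear interpolant of $\tilde\pi$.

We write $c=\int\tilde q$, $q=\tilde q/c$ and $\varphi=\max\{\tilde\pi/\tilde q,\tilde q/\tilde\pi\}$. The algorithm with $M\ge1$ tries is the following, and $M=1$ gives the ASM.

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. **Proposal.** Build $\tilde q_t$, $c_t$ and $q_t$ from $\mathcal S_{t-1}$, and set $w_t=\pi/q_t$.
> 2. **Transition.** Draw $y_1,\dots,y_M$ independently from $q_t$, and let $W=\sum_iw_t(y_i)$. Select $j$ with probability $w_t(y_j)/W$. Accept $y_j$ with probability $\min\{1,W/(W-w_t(y_j)+w_t(x_{t-1}))\}$. On acceptance, set $x_t=y_j$ and let $z$ be the vector $y$ with $y_j$ replaced by $x_{t-1}$. Otherwise set $x_t=x_{t-1}$ and $z=y$.
> 3. **Update test.** Obtain $\mathcal S_t$ by adding at most one of the $z_i$ to $\mathcal S_{t-1}$, with probabilities that depend only on $\mathcal S_{t-1}$ and $z$.

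We call a test *active* if it is of one of two types.

- **(T1)** The probability of adding $z_1$ is positive when $\varphi(z_1)>1$. It is at least a constant $\kappa_0>0$ when $\varphi(z_1)\ge2$.
- **(T2)** Each $z_i$ is added with probability $(\varphi(z_i)-1)/\sum_j\varphi(z_j)$.

In Martino et al. (2013), the relative-error test (11), for any $\beta$, and the logistic test (10), for finite $\gamma$, are of type (T1). Their weighted multiple-try test (12) is (T2).

### 2.2 Freezing and ergodicity

Let $p_t$ be the law of $x_t$, and let $\|\cdot\|$ be the total variation norm, normalized so that distances are at most 2. The algorithm is *ergodic* if $\|p_t-\pi\|\to0$ for every $x_0$ and every admissible $\mathcal S_0$. The chain *freezes* if it accepts only finitely many moves. A target is *smooth unimodal* if $\tilde\pi$ is positive and $C^\infty$, each of its derivatives is bounded, and $x\tilde\pi'(x)<0$ for $x\neq0$. For such targets we take $R=1$.

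**Theorem 1.** *There is a smooth unimodal target, with all moments finite, for which the following holds for each of constructions 1–4, every $M\ge1$ and every active test.*

*(i) From every $x_0$ and every admissible $\mathcal S_0$, almost surely the chain freezes, $c_t\to\infty$ and $\|q_t-\pi\|\to2$.*

*(ii) For every $x_0$ and $\varepsilon>0$ there is an admissible $\mathcal S_0$ such that, with probability at least $1-\varepsilon$, the chain never leaves $x_0$. In particular $\|p_t-\pi\|\ge2(1-\varepsilon)$ for all $t$.*

By (i), the time average of any indicator function converges to 0 or 1. The law of large numbers therefore fails from every initial condition. Moreover $\int|\tilde q_t-\tilde\pi|\ge c_t-c_\pi\to\infty$, which contradicts Theorem 3 of Martino et al. (2013). Their proof takes the mass in the tails to vanish as the support set spreads. This is true of the target, but it need not be true of the proposal.

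For $|x|\ge R$ define

$$T(x)=\frac{\tilde\pi(x)^2}{|\tilde\pi'(x)|}=\frac{\tilde\pi(x)}{|U'(x)|}.$$

**Theorem 2.** *Assume (A). For every $M\ge1$ and every update test, the algorithm is ergodic in each of the following cases:*

*(a) $T$ is bounded on $\{|x|\ge R\}$, and any of constructions 1–4 is used;*

*(b) $T(x)=O(\log|x|)$ as $|x|\to\infty$, and construction 2 is used.*

No Doeblin condition is required. If the right tail of $\tilde\pi$ is convex, the triangle under its tangent gives $T(x)\le2\int_x^\infty\tilde\pi$, and similarly on the left. Thus (a) covers normal and Student densities and their finite mixtures. The next result shows that neither condition can be appreciably relaxed.

**Theorem 3.** *In each of the following cases there is a smooth unimodal target with the stated properties such that, for every $M\ge1$ and every active test, the chain freezes with positive probability from every $x_0$ and every admissible $\mathcal S_0$, and conclusion (ii) of Theorem 1 holds.*

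*(a) Construction 1, 3 or 4 is used, and $g$ is any given nondecreasing function tending to infinity. The target satisfies $T(x)\le g(|x|)$ for all large $|x|$. It also satisfies $\tilde\pi(x)\le e^{-x^2}$ for all large positive $x$, and $\tilde\pi(x)=e^x$ for $x\le-1$.*

*(b) Any of constructions 1–4 is used, and $\varepsilon_0>0$ is given. The target satisfies $T(x)\le(\log|x|)^{1+\varepsilon_0}$ for all large $|x|$.*

**Remark.** In case (a), every admissible support set gives a proposal that satisfies Doeblin's condition with a positive constant. Hence, for $M=1$, stopping the adaptation at any time gives a uniformly ergodic kernel (Mengersen and Tweedie (1996)). The failure is caused by the adaptation alone. It is consistent with the conditional bound of Holden et al. (2009), because the Doeblin constants are $O(1/c_t)$ and can have a finite sum.

## 3 Construction of staircase targets

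### 3.1 Steps and drops

Take sequences $(\ell_n)$ and $(\mu_n)$ which satisfy, for all large $n$,

$$\ell_{n+1}\ge20\ell_n\ge20,\qquad1\le\mu_n\le\mu_{n+1},\qquad\mu_n\le e^{\ell_n}.\tag{1}$$

Set

$$h_n=e^{-\ell_n},\qquad\lambda_n=h_n/\mu_n,\qquad b_{n+1}=n^2/\lambda_n,\qquad f_n(x)=h_ne^{-\lambda_nx}.$$

The $n$-th *step* is $P_n=[b_{n-1}+1,b_n]$, and the $n$-th *drop* is $D_n=(b_n,b_n+1)$. By (1), for all $n$ beyond some $n_0$,

$$h_nb_n\le n^2h_{n-1}^{18}\le1,\qquad\lambda_n(b_n+1)\le1,\qquad b_{n+1}\ge n^2b_n.\tag{2}$$

Fix a nonincreasing $C^\infty$ function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $n\ge n_0$ define

$$\tilde\pi=f_n\ \text{ on }P_n,\qquad\tilde\pi=\chi_nf_n+(1-\chi_n)f_{n+1}\ \text{ on }D_n,$$

where $\chi_n(x)=\chi(x-b_n)$. Extend $\tilde\pi$ smoothly to the left of $P_{n_0}$ in such a way that $\tilde\pi\le1$, $x\tilde\pi'(x)<0$ for $x\ne0$, and $\tilde\pi(x)=e^x$ for $x\le-1$.

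By (2), $\tilde\pi$ is integrable and $h_n/e\le\tilde\pi\le h_n$ on $P_n$. Each derivative is bounded, since $h_n,\lambda_n\le1$. On $D_n$ we have $f_n\ge f_{n+1}$, so

$$-\tilde\pi'\ge\chi_n\lambda_nf_n+(1-\chi_n)\lambda_{n+1}f_{n+1}.$$

Thus the target is smooth unimodal. This inequality and the Cauchy–Schwarz inequality give $T\le\chi_nf_n/\lambda_n+(1-\chi_n)f_{n+1}/\lambda_{n+1}$ on $D_n$. For large $n$ we conclude that

$$U'\ge\lambda_n\ \text{ on }[1,b_n],\qquad T\le\mu_{n+1}\ \text{ on }(b_n,b_{n+1}].\tag{3}$$

### 3.2 Escape of the support points

The mechanism is as follows. Suppose the two rightmost support points lie on $P_n$. The proposal then extends this nearly flat step to infinity, with a tail of area about $\mu_n$. A point is soon added far out on $P_{n+1}$. The new tail is small, but the interpolant now bridges a long gap at about the height of $P_n$. A second point is therefore soon added on $P_{n+1}$, and the cycle starts again.

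Log-linear interpolation bridges the gap with less area than the other schemes. Accordingly, let $\Lambda_n=\ell_{n+1}$ for construction 2 and $\Lambda_n=1$ otherwise. The cycle sustains itself when

$$\sum_n\frac{n^2\Lambda_n}{\mu_n}<\infty.\tag{4}$$

During the escape, $\sum_t1/c_t$ converges. An iteration moves the chain from a given state with probability $O(1/c_t)$, so the chain freezes. The target of Theorem 1 is obtained with

$$\ell_n=2^{3^n},\qquad\mu_n=\ell_{n+1}^2.\tag{5}$$

## 4 Practical implementation

The scales in (5) are far beyond floating-point arithmetic. The examples delimit what can be proved, and they do not describe typical behaviour. They also indicate a safeguard that needs no further evaluations of the target.

Fix $\bar T>0$. If a tail starts at the support point $s$ and has decay rate $\lambda$, replace $\lambda$ by $\max\{\lambda,\tilde\pi(s)/\bar T\}$. The area of each tail is then at most $\bar T$.

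**Proposition 1.** *With this modification, $\|p_t-\pi\|\to0$ for every positive integrable $C^1$ target, each of constructions 1–4, every $M$, every test, every $x_0$ and every $\mathcal S_0$ with at least four points.*

A second safeguard is the deterministic test, which adds $z$ only when $|\tilde\pi(z)-\tilde q(z)|>\varepsilon$. This test is not active. Under (A), it adds no point beyond an outermost support point $s$ once $\tilde\pi(s)\le\varepsilon$, since both functions are at most $\varepsilon$ there. The support sets therefore stay bounded. The first part of the proof of Theorem 2 then shows that the algorithm is ergodic, with no condition on $T$.

## 5 Conclusions

Smoothness, unimodality and light tails do not guarantee the validity of sticky algorithms with active tests, and multiple tries do not help. Under (A), ergodicity is guaranteed by a bound on the tail area $T$. This bound must be a constant for constructions 1, 3 and 4, and it may grow logarithmically for construction 2. Sharpness here refers to classes of targets defined by an upper bound on $T$. We do not characterize individual targets, and for construction 2 we leave open the range between $\log|x|$ and its higher powers.

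## A Proofs

We use the conditional Borel–Cantelli lemma in the following form (see Williams (1991), Chapter 12). If $Y_t\ge0$ are adapted, then $\sum_tY_t<\infty$ almost surely on the event $\{\sum_tE[Y_t\mid\text{past}]<\infty\}$. If the $Y_t$ are indicators, the converse also holds.

Throughout, $u=s_{m-1}$ and $v=s_m$ are the two rightmost support points. The decay rate of the right tail is $\lambda=(U(v)-U(u))/(v-u)$. We write $\tilde q(J)=\int_J\tilde q$, and we call

$$A_t=\sum_{k\le t}1/c_k$$

the *clock*.

### A.1 Reduction to the support sets

In this subsection we assume (A).

**Lemma 1.** *Let $\mathcal S_0$ be admissible. There are constants $\underline c>0$ and $\bar q<\infty$ such that $c\ge\underline c$ and $\tilde q\le\bar q$ for every $\mathcal S\supset\mathcal S_0$. Along any increasing sequence of support sets starting from $\mathcal S_0$, we have $\inf_t\inf_K\tilde q_t>0$ for every compact interval $K$.*

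**Proof:** Let $I$ be the convex hull of $\mathcal S_0$. In all four constructions, $\log\tilde q$ lies above the chord on each interval. Hence $c\ge|I|\min_I\tilde\pi$.

For constructions 2–4, and in the tails, $\tilde q\le\sup\tilde\pi$. For construction 1, $\log\tilde q$ is at most the larger of the chord and either neighbouring chord. Outside $I$ we use the inner neighbour, which decreases outwards, and obtain $\tilde q\le\sup\tilde\pi$. Inside $I$ we use a neighbour with both ends in $I$, and obtain $\tilde q\le e^{|I|\max_I|U'|}\sup\tilde\pi$.

Finally, enlarge $K$ to contain $I$. Then enlarge it again to contain the first support point, if any, that appears on each side of it. On the original interval, $\log\tilde q_t$ is bounded below by chords, possibly extended, whose ends lie in the enlarged interval. These chords have bounded values and slopes. □

The *free chain* is the Markov chain of support sets in which the test is applied at each iteration to $M$ independent draws from $q_t$. We denote its law by $Q_{\mathcal S}$. The law of Algorithm 1 is $P_{x,\mathcal S}$, or $P_{\pi,\mathcal S}$ if $x_0\sim\pi$. Let $\tau$ be the iteration of the first acceptance.

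**Lemma 2.**

*(a) Under $P_{\pi,\mathcal S}$, the support sets form a free chain, and $x_t\sim\pi$ is independent of $(\mathcal S_0,\dots,\mathcal S_t)$.*

*(b) Under $P_{x,\mathcal S}$, the support sets can be coupled to agree with a free chain before iteration $\tau$. With $C=Mc_\pi\bar q$, for all $\mathcal S\supset\mathcal S_0$ and $\delta>0$,*

$$P_{x,\mathcal S}(\tau<\infty,\ A_\tau\le\delta)\le\frac{C\delta}{\tilde\pi(x)},\qquad P_{x,\mathcal S}(\tau<\infty)\le Q_{\mathcal S}(A_\infty>\delta)+\frac{C\delta}{\tilde\pi(x)}.\tag{6}$$

*(c) Let $E$ be an event that is unaffected by deleting finitely many initial iterations. If $P_{\pi,\mathcal S}(E)=1$ for all admissible $\mathcal S$, then $P_{x,\mathcal S}(E\mid\tau<\infty)=1$ for all $x$ and all admissible $\mathcal S$. The same holds with "$>0$" in place of "$=1$" on both sides.*

**Proof:** From the state $x$, the density of drawing $y$, selecting $j$ and accepting is

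$$\frac{\pi(y_j)\prod_{i\ne j}q(y_i)}{\sum_{i\ne j}w(y_i)+\max\{w(x),w(y_j)\}}.\tag{7}$$

After multiplication by $\pi(x)$, this is symmetric in $x$ and $y_j$. The transition from $(x_{t-1},y)$ to $(x_t,z)$ therefore preserves $\pi\otimes q_t^{\otimes M}$. Part (a) follows by induction.

Before iteration $\tau$ we have $z=y$, which gives the coupling. By (7), the acceptance probability at $x$ is at most $M/w_t(x)\le C/(c_t\tilde\pi(x))$. Summing over the iterations with $A_t\le\delta$ gives the first bound in (6). The second follows because $A_\tau$ depends only on $\mathcal S_0,\dots,\mathcal S_{\tau-1}$.

For (c), note that (7) is positive for every $y_j$, and that the test at iteration $\tau$ does not use $y_j$. Hence, on $\{\tau<\infty\}$, the law of $(x_\tau,\mathcal S_\tau)$ is equivalent to $\pi\otimes\nu$ for some nonzero measure $\nu$ on admissible sets. Now apply the Markov property and Fubini's theorem. □

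**Lemma 3.**

*(a) If $Q_{\mathcal S}(A_\infty<\infty)=1$ for all admissible $\mathcal S$, then from every initial condition the chain freezes and $A_\infty<\infty$, almost surely. If these probabilities are all positive, then freezing has positive probability from every initial condition.*

*(b) If $Q_{\mathcal S}(A_\infty=\infty)=1$ for all admissible $\mathcal S$, the algorithm is ergodic.*

**Proof:** (a) Work under $P_{\pi,\mathcal S}$. Let $F_k$ be the event that there is a move after iteration $k$, and that the first such move occurs at an iteration $t$ with $A_t-A_k\le\delta$. By (6) and Lemma 2(a),

$$P(F_k)\le\int\min\{1,C\delta/\tilde\pi\}\,d\pi.$$

If $A_\infty<\infty$ and there are infinitely many moves, then $F_k$ occurs for all large $k$. By Fatou's lemma, and letting $\delta\to0$, this has probability zero. So the chain freezes almost surely on $\{A_\infty<\infty\}$. Lemma 2(c) transfers the conclusion to fixed starting values on $\{\tau<\infty\}$. On $\{\tau=\infty\}$ we use the coupling in Lemma 2(b).

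(b) For a compact interval $K$, let $E_K=\{\sum_t1_K(x_{t-1})/c_t=\infty\}$. For $a>0$ put

$$\Theta_a=\sum_t1\{A_{t-1}<a,\ x_{t-1}\notin K\}/c_t.$$

Under $P_{\pi,\mathcal S}$, Lemma 2(a) gives $E\Theta_a\le\pi(K^c)(a+1/\underline c)$. Outside $E_K$ we have $\Theta_a/a\to1$ almost surely as $a\to\infty$, since $A_\infty=\infty$. By Fatou's lemma, $P_{\pi,\mathcal S}(E_K^c)\le\pi(K^c)$. Thus $\bigcup_KE_K$ has probability one. By Lemma 2(b) and (c), this also holds under every $P_{x,\mathcal S}$.

Now fix $K$, and let $\bar w_t=\sup_Kw_t$. When $x_{t-1}\in K$, the density (7) with $j=1$ is at least

$$\frac{\pi(y_1)1_K(y_1)}{2M+\bar w_t}\;\prod_{i\ge2}q_t(y_i)\;1\Big\{\sum_{i\ge2}w_t(y_i)\le2M\Big\}.$$

Split off this component of the transition and call it a *regeneration*. By Markov's inequality, its probability is at least $\pi(K)/(4M+2\bar w_t)$. By Lemma 1, this is at least $\zeta/c_t$ for a random $\zeta>0$ that does not depend on $t$. Hence a regeneration occurs almost surely on $E_K$.

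At the first regeneration, the new state has law $\pi(\cdot\mid K)$ and is independent of the past and of the new support set. By Lemma 2(a), its law stays within $\|\pi(\cdot\mid K)-\pi\|=2\pi(K^c)$ of $\pi$ at all later iterations. Therefore

$$\limsup_t\|p_t-\pi\|\le2\pi(K^c)+2P_{x,\mathcal S}(E_K^c).$$

The right side tends to zero as $K\uparrow\mathbb R$. □

### A.2 The free chain on a staircase

Fix a staircase target, a construction, $M$, an active test and an admissible $\mathcal S_0$. The constants, and the meaning of "large $n$", depend only on these choices.

Let $\mathfrak S$ be the family of support sets that contain $\mathcal S_0$. For test (T2) we also require the leftmost point to be that of $\mathcal S_0$. The free chain stays in $\mathfrak S$, because $\tilde q=\tilde\pi$ on the left tail and (T2) never adds a point with $\varphi=1$.

For a Borel set $J$, define the *rate* $r(J)$ as $c$ times the probability that the next iteration adds a point of $J$. We always have $r(J)\le M\tilde q(J)$.

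**Lemma 4.** *There is $\kappa>0$ such that the following holds for large $n$ and all $\mathcal S\in\mathfrak S$. Let $J$ and $B$ be disjoint sets whose union contains $(b_n,\infty)$. Let $G\subset J$ satisfy $\tilde q(B)\le\tilde q(G)/4$.*

*(a) If $\tilde q\ge h_n^{-2}\tilde\pi$ on $G$, then $r(J)\ge\kappa\,\tilde q(G)$.*

*(b) If $\varphi\ge2$ on $G$, then $r(J)\ge\kappa h_n^2\,\tilde q(G)$.*

**Proof:** For (T1), take $\kappa=\kappa_0$. For (T2), let $E=\{\varphi>h_n^{-2}\}\setminus J$. Then

$$E\subset B\cup\{\tilde\pi>h_n^{-2}\tilde q\}\cup\{x\le b_n:\tilde q>h_n^{-2}\tilde\pi\}.$$

The first set has $q$-probability at most $1/4$. The second has $q$-probability at most $h_n^2c_\pi/\underline c\le1/4$. The third is empty for large $n$. Indeed, $\tilde q=\tilde\pi$ to the left of $s_1$, while on $[s_1,b_n]$ we have $\tilde q\le\bar q$ and $\tilde\pi\ge\min\{\tilde\pi(s_1),h_n/e\}$.

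Thus, with probability at least $2^{1-M}q(G)$, we have $z_1\in G$ and $z_2,\dots,z_M\notin E$. On this event put $\Sigma=\sum_{i:z_i\in J}(\varphi(z_i)-1)$. Then $\sum_i\varphi(z_i)\le\Sigma+Mh_n^{-2}$. A point of $J$ is therefore added with probability at least $\Sigma/(\Sigma+Mh_n^{-2})$.

Since $\Sigma\ge\varphi(z_1)-1$, this probability is at least $1/(2M+1)$ in case (a). It is at least $h_n^2/(M+1)$ in case (b). □

A *stage* is a block of iterations between two stopping times, the second of which may be infinite. We use the next lemma conditionally on the past at the start of a stage.

**Lemma 5.** *Suppose that disjoint sets $J_t$ and $B_t$ are determined by $\mathcal S_{t-1}$ during a stage, and that at most two iterations of the stage add a point of $J_t$. Suppose also that $r_t(J_t)\ge\rho>0$ and $r_t(B_t)\le\varepsilon\,r_t(J_t)$ throughout. Then the expected increase of the clock during the stage is at most $2/\rho$. The probability that some iteration of the stage adds a point of $B_t$ is at most $2\varepsilon$.*

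**Proof:** The expected number of additions in $J_t$ is $E\sum r_t(J_t)/c_t$, where the sum runs over the stage. It is at most 2, and both claims follow. □

In particular, $A_\infty<\infty$ almost surely on the event that such a stage never ends.

**Lemma 6.** *Let $n$ be large and $\mathcal S\in\mathfrak S$. Suppose that $v\le b_n$, $\lambda_n\le\lambda\le n^{-2}$ and $H:=\tilde q(b_n+)\ge h_n^{12}$. Set*

$$J=[b_n+(n^2\lambda)^{-1},\,b_{n+1}]\subset P_{n+1},\qquad B=(b_n,\infty)\setminus J.$$

*Then $r(J)\ge\kappa H/(6\lambda)$ and $r(B)\le Cn^{-2}r(J)$.*

**Proof:** Beyond $b_n$ we have $\tilde q(x)=He^{-\lambda(x-b_n)}$. Also $\lambda(b_{n+1}-b_n)\ge n^2-1$. Hence

$$\tilde q(B)\le(n^{-2}+e^{1-n^2})H/\lambda\le2H/(n^2\lambda).$$

Take $G=[b_n+1/(2\lambda),\,b_n+1/\lambda]$. On $G$ we have $\tilde q\ge H/e\ge h_n^{-2}h_{n+1}\ge h_n^{-2}\tilde\pi$. Moreover $\tilde q(G)\ge H/(6\lambda)$. Apply Lemma 4(a). □

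Call a support set *$n$-critical* if $u,v\in P_n$.

**Lemma 7.** *Assume (4). For every $\delta>0$, we have $Q_{\mathcal S}(A_\infty>\delta)\to0$ as $n\to\infty$, uniformly over $n$-critical $\mathcal S\in\mathfrak S$.*

**Proof:** Starting from an $n$-critical set, we consider two stages.

*First stage.* Run until a point beyond $b_n$ is added. During this stage the set remains $n$-critical, so its right tail is exactly $f_n$. Lemma 6 applies with $\lambda=\lambda_n$ and $H\ge h_n/e$. By Lemma 5, the expected increase of the clock is $O(1/\mu_n)$. Except with probability $O(n^{-2})$, the stage either never ends or ends with

$$v\in P_{n+1},\qquad v\ge d_n:=\frac1{n^2\lambda_n}.$$

*Second stage.* Run until another point beyond $b_n$ is added. During this stage $v$ is fixed and $s_{m-2},u\in P_n$. Take

$$J=P_{n+1},\qquad B=D_n\cup(b_{n+1},\infty),\qquad G=[b_n+1,\ d_n/(2\Lambda_n)].$$

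By (2) and (4), $(b_n+1)\Lambda_n/d_n\to0$. So $|G|\ge d_n/(4\Lambda_n)$ for large $n$.

For $x\in G$ we have $(x-u)/(v-u)\le x/v\le1/(2\Lambda_n)$. It follows that $\tilde q\ge h_n/e^2$ on $G$ in every construction:

- In construction 1, $\tilde q\ge e^{L_{m-2,m-1}}=f_n$, and $\lambda_nx\le1$.
- In construction 2, $\tilde q\ge\tilde\pi(u)/e$, because $U(v)-U(u)\le2\ell_{n+1}$.
- In constructions 3 and 4, $\tilde q\ge\tilde\pi(u)/2$.

Hence $\tilde q\ge h_n^{-2}\tilde\pi$ on $G$, and

$$\tilde q(G)\ge\frac{\mu_n}{4e^2n^2\Lambda_n}\to\infty.$$

On $D_n$ we have $\tilde q\le\tilde\pi(u)\le1$. Since $U(v)-U(u)\ge1$, the right tail has area at most $v\tilde\pi(v)\le h_{n+1}b_{n+1}\le1$. Thus $\tilde q(B)\le2$.

By Lemmas 4(a) and 5, the expected increase of the clock and the probability of adding a point of $B$ are both $O(n^2\Lambda_n/\mu_n)$. If the stage ends with a point of $J$, the new set is $(n+1)$-critical.

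Repeat these two stages at levels $n,n+1,\dots$, stopping if a point of some set $B$ is added. The probability of ever stopping, and the expected value of the clock accumulated before stopping, are both at most

$$C\sum_{k\ge n}\big(k^{-2}+k^2\Lambda_k/\mu_k\big).$$

If we never stop, the stages exhaust all iterations. The bound tends to zero by (4), and Markov's inequality completes the proof. □

### A.3 Proofs of the main results

**Proof of Theorem 1:** Take the staircase (5). It satisfies (1) and (4) for all four constructions. All moments are finite, since $b_n\le n^2h_{n-1}^{-2}$ and $\ell_n=\ell_{n-1}^3$ give $\sum_nh_n(b_n+1)^k<\infty$ for every $k$.

For (ii), add two points of $P_n$ to a fixed admissible set. In the second bound of (6), first choose $\delta$ small. Then choose $n$ large, using Lemma 7.

For (i), it suffices to prove that $Q_{\mathcal S_0}(A_\infty<\infty)=1$ for every admissible $\mathcal S_0$. Lemma 3(a) then gives freezing and $c_t\to\infty$. Since $q_t\le\bar q/c_t$, it also gives $\int\min\{q_t,\pi\}\to0$, that is, $\|q_t-\pi\|\to2$.

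Fix $\mathcal S_0$, and take $n$ large with $\max\mathcal S_0\le b_{n-1}$. Note that $b_n\ge e^{\ell_{n-1}}$ eventually exceeds any fixed power of $n\ell_{n+1}$. We show that, with probability $1-o(1)$ as $n\to\infty$, either $A_\infty<\infty$ or the free chain reaches an $n$-critical or $(n+1)$-critical set. By Lemma 7 and the Markov property, this gives $Q_{\mathcal S_0}(A_\infty<\infty)\ge1-o(1)$, which is enough.

*Stage I.* Run until the set is $n$-critical or a point beyond $b_n$ is added. During this stage $u<b_{n-1}+1$ and $v\le b_n$. By (3), $\lambda\ge\lambda_n$. At each iteration we choose $J$ and $B$ according to the size of $\lambda$.

Suppose first that $\lambda\le10\ell_n/b_n$. Then $\lambda\le n^{-2}$ and

$$\tilde q(b_n+)\ge\tilde\pi(v)e^{-10\ell_n}\ge h_n^{12}.$$

We take $J$ and $B$ from Lemma 6.

Suppose next that $\lambda>10\ell_n/b_n$. Then $v<b_n/2$, since otherwise $\lambda\le(\ell_n+1)/(b_n/4)\le10\ell_n/b_n$. Put $y=\max\{v,b_{n-1}+1\}<b_n/2$ and $H=\tilde q(y+)$. Take $J=P_n$ and $B=(b_n,\infty)$.

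On $(y,y+4/\lambda]\subset P_n$, the function $\log(\tilde q/\tilde\pi)$ is affine. Its slope has absolute value $\lambda-\lambda_n\ge\lambda/2$. The part of this interval where $\varphi<2$ therefore has length at most $4\log2/\lambda<3/\lambda$. Let $G$ be the remaining part. Then

$$\tilde q(G)\ge e^{-4}H/\lambda,\qquad\tilde q(B)=e^{-\lambda(b_n-y)}H/\lambda\le h_n^5H/\lambda.$$

Lemma 4(b) gives $r(B)\le Ch_n^3\,r(J)$.

In both cases $r(J)$ is bounded below by a positive constant depending on $n$, because $\lambda\le\max_{[1,b_n]}U'$. At most two iterations of the stage add a point of the current set $J$. By Lemma 5, except with probability $O(n^{-2})$, one of three things happens:

- the stage never ends, and $A_\infty<\infty$;
- the stage ends with an $n$-critical set;
- the stage ends with $v\in P_{n+1}$ and $d:=v-b_n\ge b_n/(10n^2\ell_n)$.

*Stage II.* In the third case, run until another point beyond $b_n$ is added. During this stage $1\le s_{m-2}<u\le b_n$, and $v$ is fixed. We have

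$$\ell_{n+1}/2\le U(v)-U(u)\le2\ell_{n+1},\qquad d/v\ge1/(11n^2\ell_n).$$

In all four constructions, $\log\tilde q$ is concave and nonincreasing on $(u,v]$, and it lies between the chord and $\log\tilde\pi(u)$. For construction 1 this holds because both lines pass through the same point at $u$, so their maximum is a single decreasing line.

Let $H=\tilde q(b_n+)$. Comparison with the chord gives, for large $n$,

$$\log H\ge\log\tilde\pi(v)+\frac dv\cdot\frac{\ell_{n+1}}2\ge-\ell_{n+1}-1+\frac{\ell_n^2}{22n^2}\ge-\ell_{n+1}+4\ell_n.$$

Thus $H\ge h_n^{-4}h_{n+1}$. Take

$$J=P_{n+1},\qquad B=D_n\cup(b_{n+1},\infty),\qquad G=[b_n+1,\ b_n+d/(2\ell_{n+1})].$$

Between $b_n$ and $v$, $\log\tilde q$ falls by at most $2\ell_{n+1}$. By concavity, $\tilde q\ge H/e\ge h_n^{-2}\tilde\pi$ on $G$. Hence $\tilde q(G)\ge Hd/(4e\ell_{n+1})$.

On $D_n$ we have $\tilde q\le H$, and the right tail has area at most $h_{n+1}v\le h_n^4Hv$. Therefore

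$$\frac{\tilde q(B)}{\tilde q(G)}\le4e\ell_{n+1}\Big(\frac1d+11n^2\ell_nh_n^4\Big)\to0.$$

By Lemmas 4(a) and 5, with probability $1-o(1)$, either this stage never ends and $A_\infty<\infty$, or it ends with an $(n+1)$-critical set. □

**Proof of Theorem 2:** By Lemma 3(b), it suffices to show that $A_\infty=\infty$ almost surely for the free chain.

By the mean value theorem, $\lambda=U'(\xi)$ for some $\xi\in(u,v)$. The area $\theta$ of the right tail therefore satisfies

$$\theta=\tilde\pi(v)/\lambda\le T(\xi)\le\max_{[R,v]}T.\tag{8}$$

The same holds on the left. If the support sets stay in a bounded interval, then (8) and Lemma 1 show that $c_t$ is bounded, and so $A_\infty=\infty$. Hence the support sets are unbounded on $\{A_\infty<\infty\}$.

(a) By (8), iteration $t$ adds a new outermost point with conditional probability at most $2M\sup T/c_t$. On $\{A_\infty<\infty\}$, this happens only finitely often, almost surely. That event is therefore null.

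(b) By symmetry, it is enough to exclude the event that $A_\infty<\infty$ and $v\to\infty$. On this event, let $v_0<v_1<\cdots$ be the successive values of $v$, and put $U_k=U(v_k)$.

Since $(v-R)\tilde\pi(v)\le c_\pi$, we have $U(v)\ge\log v-O(1)$. Thus $U_k\to\infty$. By (8), for large $k$ we have $\theta\le CU_k$ as long as $v=v_k$.

The part of the tail beyond $v+\lambda^{-1}\log^+\theta$ has area at most 1. A point is added there with conditional probability at most $M/c_t$, and hence only finitely often. Since $\tilde\pi(v)=\lambda\theta$, for all large $k$ we obtain

$$\tilde\pi(v_k)(v_{k+1}-v_k)\le C\,U_k\log U_k.\tag{9}$$

Consider the period that starts just after $v_{k+1}$ is added and ends with the next addition in $(v_k,\infty)$. These periods are disjoint for different $k$. During the $k$-th period, construction 2 makes $\tilde q$ a single exponential on $(v_k,\infty)$, with area

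$$\rho_k=\frac{\tilde\pi(v_k)(v_{k+1}-v_k)}{U_{k+1}-U_k}.$$

Let $Y_t=1/\rho_k$ if the $k$-th period ends at iteration $t$, and let $Y_t=0$ otherwise. Then $E[Y_t\mid\text{past}]\le M/c_t$. Thus $\sum_k1/\rho_k<\infty$ almost surely on our event. On the other hand, (9) gives, for large $k_0$,

$$\sum_{k\ge k_0}\frac1{\rho_k}\ge\frac1C\sum_{k\ge k_0}\frac{U_{k+1}-U_k}{U_k\log U_k}\ge\frac1C\int_{U_{k_0}}^\infty\frac{dy}{y\log y}=\infty.$$

The event is therefore null. □

**Proof of Theorem 3:** For (a), take $\mu_n=n^4$. The number $b_n$ is determined by $\ell_{n-1}$, and $b_{n+1}\ge e^{\ell_n}$. We can therefore choose $\ell_n$ recursively so that (1) holds and

$$\ell_n\ge(b_n+1)^2,\qquad g(b_{n+1})\ge\mu_{n+2}.$$

Then $\tilde\pi(x)\le h_n\le e^{-x^2}$ on $P_n\cup D_n$. By (3), $T(x)\le g(x)$ for large $x$. Condition (4) holds with $\Lambda_n=1$.

For (b), take $\ell_n=20^n$ and $\mu_n=\ell_{n-2}^{1+\varepsilon_0}$. Conditions (1) and (4) hold for all four constructions. For $x\in(b_n,b_{n+1}]$ we have $\log x\ge\ell_{n-1}$. Hence (3) gives $T(x)\le\mu_{n+1}\le(\log x)^{1+\varepsilon_0}$.

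In both cases $T(x)=e^x$ for $x\le-1$, so the required bounds also hold on the left. Conclusion (ii) follows from (6) and Lemma 7, as in the proof of Theorem 1.

Finally, fix an admissible $\mathcal S_0$ and take $n$ large. Then $P_n$ lies in the right tail and $\lambda>\lambda_n$. So $\varphi>1$ almost everywhere on $P_n$, and the first iteration adds an interior point $v$ of $P_n$ with positive probability. The new decay rate is at least $1/b_n>\lambda_n$. The second iteration therefore adds a point of $(v,b_n]$ with positive probability, and the resulting set is $n$-critical.

By Lemma 7, $Q_{\mathcal S_0}(A_\infty<\infty)>0$. Lemma 3(a) completes the proof. □

**Proof of Proposition 1:** The proof of Lemma 3(b) uses the invariance, coupling and transfer statements of Lemma 2, which do not depend on the shape of the tails. It also uses the two lower bounds of Lemma 1. These remain valid, because the modified decay rates are bounded when the points that define them lie in a compact set.

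Each tail now has area at most $\bar T$. As in the proof of Theorem 2(a), the support sets stay bounded almost surely on $\{A_\infty<\infty\}$. The slopes of all chords are then bounded, so $c_t$ is bounded and $A_\infty=\infty$. Thus $\{A_\infty<\infty\}$ is null, and Lemma 3(b) applies. □

## B Non-termination of the ARMS

Each iteration of the ARMS begins with a rejection loop. A trial $z\sim q$ passes with probability $\min\{1,\tilde\pi(z)/\tilde q(z)\}$. Otherwise $z$ is added to the support set and a new trial is made. The doubly adaptive variant of Martino et al. (2012) begins with the same loop.

**Proposition 2.** *Run the ARMS on $\mathbb R$ with construction 1, on any of the targets built in the proofs of Theorems 1 and 3. For every $\varepsilon>0$ there is an admissible initial support set for which the first rejection loop never terminates with probability at least $1-\varepsilon$.*

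**Proof:** Until a trial passes, the support sets, indexed by trials, agree with a free chain with $M=1$ and addition probability $(1-\tilde\pi/\tilde q)^+$. This test is not active. However, the proof of Lemma 7 uses the test only through the bound $r(J)\le\tilde q(J)$ and Lemma 4(a), and the latter holds here with $\kappa=1/2$. So Lemma 7 remains valid.

Trial $t$ passes with conditional probability at most $c_\pi/c_t$. The probability that some trial passes is therefore at most $Q_{\mathcal S}(A_\infty>\delta)+c_\pi\delta$. Choose $\delta=\varepsilon/(2c_\pi)$, and then take an $n$-critical initial set with $n$ large. □
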